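\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Jiang's Delay Bound for\\ Interleaved Length Rate Quotient Shapers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interleaved Length Rate Quotient (LRQ) shaper holds several flows in one FIFO queue and spaces the packets of each flow $f$ according to a rate $r^f$. Jiang proved that if every flow is token-bucket $(\sigma^f,\rho^f)$-constrained and $\sum_f \rho^f/r^f \le 1$, then the delay of a packet is at most $\sum_f \sigma^f/r^f$ minus the packet's own length rate quotient. His proof first bounds the shaper by a virtual server and then analyzes the busy periods of that server. In this paper, we prove the same theorem without either step. We write down a deadline for each packet, counting backwards from the claimed bound, and check by one induction, with no case distinction, that all deadlines are met. Under the same assumptions, a small change of the deadlines lowers the bound by one minimum quotient for every other flow. The resulting bound on the maximum delay is attained when each $\sigma^f$ is a multiple of the flow's minimum packet length. The other two theorems of Jiang's paper are also recovered.
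\end{abstract}

{\bf Keywords:} Length Rate Quotient (LRQ); Interleaved Regulator; Delay Bound; Network Calculus; Time-Sensitive Networking (TSN)

\section{Introduction}\label{sec-1}

Specht and Samii \cite{SS16} introduced interleaved shaping, with Length Rate Quotient (LRQ) as one of its algorithms, so that many flows could be shaped in a single queue. Only the head packet is examined. When it has to wait, so do all packets behind it, whichever flows they belong to. This coupling between flows is what a delay analysis has to deal with.

The best understood case is that of a shaper which follows a FIFO system and restores the constraints that the flows had before that system. The shaper then adds nothing to the worst-case delay \cite{SS16, LeBoudec18}. Outside this ``shaping-for-free'' setting, the delay need not even be bounded, as Thomas and Le Boudec \cite{TL23} showed for token-bucket interleaved regulators placed after a non-FIFO system.

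For LRQ, a guarantee that assumes nothing about the upstream system was found by Jiang \cite{Jiang21}. His main result on stand-alone shapers, Theorem 2 of \cite{Jiang21}, considers $(\sigma^f,\rho^f)$-constrained flows and shaping rates $r^f$ with $\sum_f\rho^f/r^f\le 1$. It bounds the delay of a packet of length $l$ from flow $g$ by $\sum_f\sigma^f/r^f-l/r^g$. The proof there, which is the only one we know of, has two stages. In the first, the shaper is shown to be a generalized Guaranteed Rate (GR) server \cite{GV97}, by comparing its departures with recursively defined virtual start and finish times. In the second, the virtual finish times are bounded through the busy periods of a reference queue.

This paper gives a direct proof. To bound the delay of one packet, we give it the claimed latest departure time as a deadline. We then go backwards through the queue, giving each earlier packet the deadline of the next one less its own length rate quotient. The traffic constraints imply that every packet arrives by its deadline. The spacing of the deadlines implies that a packet which leaves on time cannot make a later one late. Hence no packet is late. The complete proof is Appendix \ref{app-main}, and it relies only on the model of the shaper and the definition of the traffic constraint.

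The ingredients have precedents. Bounding a regulator by any schedule that obeys its constraints is the minimality principle of Chang \cite{Chang00} and Le Boudec \cite{LeBoudec18}. The closest earlier argument is Le Boudec's proof of shaping-for-free, where the schedule is the source traffic shifted by a constant. A shifted input does not work for a stand-alone shaper, since the input need not conform to the shaping rates. Counting backwards from a deadline is a classical device in scheduling \cite{KW59}, and adding the token-bucket constraints with weights $1/r^f$ is the last step of Jiang's own proof. Our contribution is the choice of schedule, with which this weighted sum is the only estimate needed.

Section \ref{sec-2} sets up the model. Section \ref{sec-3} treats interleaved shapers: it recalls shaping-for-free, presents the stand-alone bound, and sharpens it. Section \ref{sec-4} deduces Jiang's bounds for per-flow LRQ based aggregation. The two proofs of the stand-alone bound are compared in Section \ref{sec-5}, and Section \ref{sec-6} concludes. Theorems \ref{th-s4f}--\ref{th-agg} carry the same numbers as in \cite{Jiang21}. All proofs are in the appendices, and none of them invokes a result from the literature.

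\section{The LRQ Model and Preliminaries}\label{sec-2}

\subsection{Notation}

A finite set $\mathcal F$ of flows shares a lossless FIFO queue, which is empty at time $0$. Packets are numbered $1,2,\dots$ in queue order, and finitely many arrive in any bounded interval. Packet $k$ belongs to flow $f_{(k)}$, has length $l^k>0$, arrives at time $a^k$ and departs at time $d^k$. We have $0<a^1\le a^2\le\cdots$, and simultaneous arrivals may be queued in any order. Packet $k$ is part of the backlog at time $t$ if $a^k\le t<d^k$.

Flow $f$ has shaping rate $r^f>0$, and its minimum and maximum packet lengths are $l^{f,min}$ and $l^{f,max}$. We write $l^{max}=\max_f l^{f,max}$. The {\em quotient} of packet $k$ is
$$
q^k = \frac{l^k}{r^{f_{(k)}}}.
$$

\subsection{The Interleaved LRQ Shaper}

When packet $i$ departs, its flow is barred from sending for a time $q^i$. The head packet is released as soon as its flow is not barred \cite{SS16}. In formulas \cite[(1)--(2)]{Jiang21},
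\begin{equation}\label{eq-lrq}
d^k=\max\{a^k,\; d^{k-1},\; E^k\}, \qquad k\ge 1,
\end{equation}
where the eligibility time is $E^k=d^i+q^i$, with $i<k$ the previous packet of the same flow. The initial conditions are those of the original algorithm: $d^0=0$, and $E^k=0$ for the first packet of a flow. A per-flow LRQ shaper is the case of a single flow.

\subsection{Flow and Server Models}

\begin{definition}\label{def-tb}
For $\sigma,\rho\ge0$, a flow is $(\sigma,\rho)$-constrained \cite{Cruz91} if its packets arriving in any closed interval of duration $t\ge 0$ have total length at most $\sigma+\rho t$.
\end{definition}

In \cite{Jiang21}, the constraint is imposed on intervals that are open on the left. That version implies ours: apply it to $(s-\epsilon,s+t]$ and let $\epsilon\downarrow0$. Since a single packet must fit in the bucket, $l^{f,min}\le\sigma^f$ for a $(\sigma^f,\rho^f)$-constrained flow $f$.

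\begin{definition}
A flow is $LRQ(r)$-constrained if each of its packets, of length $l$ say, arrives at least $l/r$ before the next one.
\end{definition}

The next model appears only in Section \ref{sec-4}, as a hypothesis on a server that follows the shapers.

\begin{definition}\label{def-gr}
A server with arrival times $a^k$ is $GR(r,e)$ \cite{GV97} if every packet $k$ leaves it by time $F^k+e$, where $F^0=0$ and $F^k=\max\{a^k,F^{k-1}\}+l^k/r$.
\end{definition}

\section{Delay Bounds for Interleaved LRQ Shapers}\label{sec-3}

Each delay bound in this section is obtained by naming deadlines $t^k$ and checking from (\ref{eq-lrq}) that $d^k\le t^k$. We start with the case where suitable deadlines were already known.

\subsection{The Shaper Combined with a FIFO Server}

\begin{theorem}\label{th-s4f}
(Shaping-for-Free \cite{SS16, LeBoudec18, Jiang21}) Let each flow $f\in\mathcal F$ be $LRQ(r^f)$-constrained when it enters a tandem of a FIFO server and an interleaved LRQ shaper with rates $\{r^f\}$, placed in either order. If $\Delta$ bounds the delay of this traffic through the server alone, then $\Delta$ bounds its delay through the tandem.
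\end{theorem}

Here the deadline of a packet is its entrance time plus $\Delta$. This is the ``damper'' argument of Le Boudec \cite{LeBoudec18}. We claim no novelty for it, and include it in Appendix \ref{app-s4f} to show that it is unaffected by the initial conditions of (\ref{eq-lrq}).

\subsection{The Shaper as a Stand-alone Element}

A token-bucket flow may deliver several packets at once, and shifting their arrival times by a constant does not space them out. We therefore build the spacing into the deadlines. This leads to the main result.

\begin{theorem}\label{th-main}
(Delay Bound) Let an interleaved LRQ shaper have rates $\{r^f\}$. Suppose that each flow $f\in\mathcal F$ is $(\sigma^f,\rho^f)$-constrained and that $\sum_f\rho^f/r^f\le1$. Put $B=\sum_f\sigma^f/r^f$. Then, for all $1\le k\le j$,
\begin{equation}\label{eq-main}
d^k\le a^j+B-\sum_{i=k}^{j}q^i .
\end{equation}
In particular, every packet $j$ satisfies
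\begin{equation}\label{eq-jiang}
d^j-a^j\;\le\;\sum_f\frac{\sigma^f}{r^f}-\frac{l^j}{r^{f_{(j)}}}
\;\le\;\sum_f\frac{\sigma^f}{r^f}-\min_f\frac{l^{f,min}}{r^f}.
\end{equation}
\end{theorem}

The two bounds in (\ref{eq-jiang}) are Theorem 2 of \cite{Jiang21}, under the same hypotheses. The right-hand side of (\ref{eq-main}) is the deadline of packet $k$. To picture it, lay slots of durations $q^1,\dots,q^j$ end to end so that the last one ends at $a^j+B$. The deadline of a packet is the start of its slot. If a packet leaves by then, the bar on its flow is lifted by the end of its slot, and so by every later deadline. Thus there is no need to know which packets share a flow.

Suppose that packets $k,\dots,j$ form the backlog at time $t$. Then $a^j\le t<d^k$, and (\ref{eq-main}) gives $\sum_{i=k}^j q^i\le B$. This proves the following.

\begin{corollary}\label{cor-backlog}
(Backlog Bound) Under the assumptions of Theorem \ref{th-main}, the total lengths $Q^f(t)$ of the backlogged packets of the flows satisfy, at every time $t$,
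$$
\sum_f \frac{Q^f(t)}{r^f}\le\sum_f\frac{\sigma^f}{r^f}.
$$
\end{corollary}

\subsection{A Sharper Bound}

Some of the slots are unnecessary. Among packets $1,\dots,j$, the last packet of each flow has no successor to bar, so its slot can be given duration zero. The same induction then yields a better bound.

\begin{proposition}\label{pp-tight}
(Worst-Case Delay) Under the assumptions of Theorem \ref{th-main}, every packet $j$ satisfies
\begin{equation}\label{eq-tight}
d^j-a^j\;\le\;\frac{\sigma^{f_{(j)}}-l^j}{r^{f_{(j)}}}+\sum_{f\ne f_{(j)}}\frac{\sigma^f-l^{f,min}}{r^f}
\;\le\;\sum_f\frac{\sigma^f-l^{f,min}}{r^f}.
\end{equation}
If each $\sigma^f$ is a positive integer multiple of $l^{f,min}$, then for some input that satisfies the traffic constraints, the delay of some packet equals the last expression.
\end{proposition}

As an example, take $n$ flows with common shaping rate $r$, fixed packet length $l$, bursts $\sigma^f=2l$ and $\sum_f\rho^f\le r$. The bound (\ref{eq-jiang}) is $(2n-1)l/r$, while the worst-case delay is exactly $nl/r$.

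Leaving a flow's last packet out of a window is also how an arrival curve is converted to a $g$-regularity constraint in \cite[Proposition 1]{MSL22}. The input that attains the bound makes the waiting times of different flows add up through head-of-line blocking, as does the adversarial trajectory in \cite{TL23}. We are not aware of an earlier statement of (\ref{eq-tight}).

\section{Aggregation with Per-Flow LRQ Shapers}\label{sec-4}

The remaining theorem of \cite{Jiang21} concerns flows that are shaped separately and then merged. The times $F^k-l^k/r$ in Definition \ref{def-gr} are themselves the departure times of a per-flow LRQ shaper. Hence the single-flow case of Theorem \ref{th-main} covers both the shapers and the server.

\begin{theorem}\label{th-agg}
(Delay and Backlog Bounds \cite{Jiang21}) Let each flow $f\in\mathcal F$ be $(\sigma^f,\rho^f)$-constrained and pass through its own LRQ shaper of rate $r^f\ge\rho^f$. Let the outputs share a FIFO $GR(r,e)$ server with $r\ge\sum_f r^f$, and put $L=\sum_f l^{f,max}$. Then the total delay of any packet of flow $f$ is at most
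$$
\frac{\sigma^f}{r^f}+\frac{L}{r}+e,
$$
and the total backlog never exceeds $\sum_f\sigma^f+L+re+l^{max}$.
\end{theorem}

\section{Discussion}\label{sec-5}

Table \ref{tab-1} compares the two proofs of (\ref{eq-jiang}). The proof in \cite{Jiang21} consists of Appendices D and E of that paper. The former proves the GR characterization (Lemma 4 there) on which the latter rests.

\begin{table}[ht]
\small
\caption{Steps in the two proofs of the stand-alone delay bound}\label{tab-1}
\begin{center}
\begin{tabular}{l||l|l}
\hline
 & Proof in \cite{Jiang21} & Appendix \ref{app-main} \\ \hline\hline
Auxiliary times & two recursive sequences & one explicit formula \\ \hline
Inductions & two, and an unrolled recursion & one \\ \hline
Case distinction & same flow or different flow & none \\ \hline
Reference queue and busy period & needed & not needed \\ \hline
Served versus arrived traffic & compared flow by flow & not needed \\ \hline
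Weighted sum of token buckets & needed & needed \\ \hline
\end{tabular}
\end{center}
\end{table}

The saving comes from the direction in which the reference times are built. Virtual times run forwards from the arrivals. Each is a maximum, so one must find where that maximum is attained, which is the role of the busy period. Deadlines run backwards from the desired conclusion. They involve no maximum, and the last of them is already the bound to be proved. The GR characterization keeps its own interest, since it holds for arbitrary inputs, but the delay bound does not have to pass through it.

\section{Conclusion}\label{sec-6}

For token-bucket constrained flows with $\sum_f\rho^f/r^f\le1$, Jiang's delay bound for an interleaved LRQ shaper follows from one explicit sequence of deadlines and one induction. The same deadlines bound the backlog and give his theorem on per-flow LRQ based aggregation. Removing one slot per flow improves the delay bound, and gives the exact worst case when the bursts are multiples of the minimum packet lengths.

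\appendix

\section{Proof of Theorem \ref{th-s4f}}\label{app-s4f}

Let $s^k$ be the time at which packet $k$ enters the tandem, and let $a^k$ and $d^k$ refer to the shaper. Suppose the server comes first, and put $t^k=s^k+\Delta$. Then $a^k\le t^k$, and $t^k$ is non-decreasing in $k$ because the server is FIFO. The $LRQ$ constraint gives $t^i+q^i\le t^k$ when $i$ is the previous packet of the flow of $k$. So if $d^i\le t^i$ for all $1\le i<k$, no term in (\ref{eq-lrq}) exceeds $t^k$, the initial values $0$ being less than $a^k$. By induction, $d^k\le s^k+\Delta$ for all $k$.

If the shaper comes first, then $a^k=s^k$, and the same argument with $t^k=s^k$ gives $d^k=s^k$. The server therefore receives the original traffic, and delays it by at most $\Delta$. \hfill$\square$

\section{Proof of Theorem \ref{th-main}}\label{app-main}

Fix $j$, and for $1\le k\le j$ put
$$
t^k=a^j+B-\sum_{i=k}^{j}q^i .
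$$
Packets $k,\dots,j$ all arrive in $[a^k,a^j]$. Grouping them by flow gives
\begin{equation}\label{eq-window}
\sum_{i=k}^{j}q^i\;\le\;\sum_f\frac{\sigma^f+\rho^f(a^j-a^k)}{r^f}\;\le\;B+a^j-a^k ,
\end{equation}
that is, $a^k\le t^k$.

We show $d^k\le t^k$ by induction on $k$. If this holds for the earlier packets, then for all $1\le i<k$,
$$
d^i\;\le\;d^i+q^i\;\le\;t^i+q^i\;=\;t^{i+1}\;\le\;t^k .
$$
Together with $0<a^k\le t^k$, this shows that no term in (\ref{eq-lrq}) exceeds $t^k$. Hence $d^k\le t^k$, which is (\ref{eq-main}). Taking $k=j$ gives (\ref{eq-jiang}). \hfill$\square$

\section{Proof of Proposition \ref{pp-tight}}

Fix $j$. Let $\lambda^f=l^j$ for $f=f_{(j)}$ and $\lambda^f=l^{f,min}$ for the other flows, so that $\lambda^f\le\sigma^f$. Put $\hat B=\sum_f(\sigma^f-\lambda^f)/r^f$. For $i\le j$, let $\hat q^i=0$ if $i$ is the last packet of its flow among $1,\dots,j$, and $\hat q^i=q^i$ otherwise.

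For $k\le j$, the contribution of flow $f$ to $\sum_{i=k}^j\hat q^i$ is at most
$$
\frac{\sigma^f-\lambda^f+\rho^f(a^j-a^k)}{r^f}.
$$
Indeed, if $f$ has packets among $k,\dots,j$, the last of them has length at least $\lambda^f$ and is not counted. If it has none, the contribution is $0$ and the displayed quantity is non-negative. Summing over $f$ gives $\sum_{i=k}^j\hat q^i\le\hat B+a^j-a^k$, which takes the place of (\ref{eq-window}).

Moreover, if $k\le j$ and $E^k=d^i+q^i$, then $i$ is followed by $k$ in its flow, so $E^k=d^i+\hat q^i$. The induction of Appendix \ref{app-main} therefore applies unchanged with $\hat q$ and $\hat B$ in place of $q$ and $B$. It gives $d^j\le a^j+\hat B-\hat q^j=a^j+\hat B$, which is the first inequality in (\ref{eq-tight}). The second follows from $l^j\ge l^{f_{(j)},min}$.

For the last claim, let every flow $f$ send just $\sigma^f/l^{f,min}$ packets of length $l^{f,min}$. Let all packets arrive at one instant and be queued flow by flow. This input satisfies the traffic constraints. By (\ref{eq-lrq}), the last packet of flow $f$ leaves at least $(\sigma^f-l^{f,min})/r^f$ after the first packet of $f$, and the first packet of the next flow leaves no earlier than the last of $f$. The final packet is thus delayed by at least $\sum_f(\sigma^f-l^{f,min})/r^f$, and by (\ref{eq-tight}) equality holds. \hfill$\square$

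\section{Proof of Theorem \ref{th-agg}}

By Theorem \ref{th-main} and Corollary \ref{cor-backlog} for a single flow, the shaper of flow $f$ has delay at most $\sigma^f/r^f$ and backlog at most $\sigma^f$. By (\ref{eq-lrq}), the packets that leave this shaper in a closed interval of duration $t$, apart from the last one, have total length at most $r^ft$. The merged input of the server is therefore $(L,r)$-constrained.

Now let $a^k$ and $d^k$ refer to the server, and put $S^k=F^k-l^k/r$. Then $S^1=a^1$ and $S^k=\max\{a^k,S^{k-1}+l^{k-1}/r\}$ for $k\ge2$, which is (\ref{eq-lrq}) for a single flow with rate $r$. Applying (\ref{eq-main}) to $S^k$, and using $d^k\le S^k+l^k/r+e$, we get for $k\le j$
\begin{equation}\label{eq-server}
d^k-a^j\;\le\;\frac1r\Big(L+l^k-\sum_{i=k}^j l^i\Big)+e .
\end{equation}
With $k=j$, this bounds the delay at the server by $L/r+e$. In particular, $L+re\ge0$. If packets $k,\dots,j$ form the backlog of the server at some time, the left-hand side of (\ref{eq-server}) is positive, so $\sum_{i=k}^j l^i\le L+re+l^{max}$. This bound is non-negative and hence also holds when the server is empty. Adding the bounds for the shapers and the server proves the theorem. \hfill$\square$

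\end{document}
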